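\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hmargin=2cm,vmargin=2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\fp}{\mathfrak{p}}
\DeclareMathOperator{\perm}{perm}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{Sharp error bounds for max-plus statistical leverage scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

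\begin{abstract}
Hook proved that max-plus statistical leverage scores give the limiting
exponents of the leverage scores of a generic matrix of Puiseux series, and
proposed them as a heuristic for fixed matrices. We strengthen his limit theorem
to a two-sided inequality for fixed $n\times d$ matrices, with best possible
constants. For matrices with arbitrary entry sizes and random phases, and for
many other distributions, it follows that every max-plus score is correct to
within a factor $\exp(O(d+\log n))$ with high probability. This order is
attained for all $n>d$. For random phases we also show that the error at a
typical row is only polynomial in $n$, and that the best estimate of a score
from the entry sizes has worst case error $\exp(\Theta(\sqrt d))$. Finally, we
give modified scores, again computed from the entry sizes alone, for which
$O(d\log d)$ sampled rows provably suffice when the signs are random.
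\end{abstract}

\section{Introduction}

The \emph{statistical leverage scores} of a rank $d$ matrix $A\in\C^{n\times d}$
with rows $a_1,\dots,a_n$ are the numbers
\begin{equation}
p_i=p_i(A)=a_i(A^*A)^{-1}a_i^*,\qquad i=1,\dots,n.
\end{equation}
They lie in $[0,1]$ and sum to $d$. Sampling $O(d\log d)$ rows according to
these scores, and rescaling, preserves $\|Ax\|_2$ for all $x$ up to a constant
factor. This is the basis of many randomized least squares solvers
\cite{DMM,CLMMPS}. The scores can be approximated by random projections or by
repeated sampling \cite{DMMW,CW,CLMMPS}. Up to logarithmic factors the cost is
$\tau+d^{\omega}$, where $\tau$ is the number of nonzero entries and $\omega$ is
the exponent of matrix multiplication.

Hook \cite{Hook} introduced an approximation that uses only the moduli
$|a_{ij}|$ and is obtained from an optimal assignment problem. It belongs to a
line of work on max-plus approximation of eigenvalues \cite{ABG,AGM} and LU
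factors \cite{HT}. His main theorem \cite[Theorem~3.7]{Hook} says that, for a
generic matrix of Puiseux series in $z$, the approximation has the correct
exponent as $z\to0$. The dimensions are fixed, zero entries are excluded and no
rate is given. For a fixed matrix he states the approximation as a heuristic,
and suggests on numerical evidence that it has the right order of magnitude for
all phases outside a set of small measure. Non-asymptotic max-plus bounds exist
for eigenvalues \cite{AGM}, but we know of none for leverage scores.

In this paper we determine the size of the error. Write $w_i$ for the max-plus
approximation to $p_i$. Our main result, Theorem~\ref{main}, gives for every
matrix of rank $d$ without zero rows
\[
\frac{1}{1+2^{d-1}(n-d)}\,\frac{\kappa}{\kappa_i}\ \le\ \frac{p_i}{w_i}\ \le\
(2^d-1)\,\frac{\kappa}{\kappa_i},
\]
where $\kappa$ and $\kappa_i$ measure cancellation in the minors of $A$. Both
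constants are best possible, and Hook's theorem follows by letting $z\to0$. For
random phases we then control the cancellation uniformly in the moduli, which
yields
\begin{equation}\label{headline}
c\,(d+\log n)\ \le\ \sup_{\text{moduli}}\ \E\max_i\Big|\log\frac{p_i}{w_i}\Big|
\ \le\ C\,(d+\log n)\qquad\text{for all }n>d.
\end{equation}
Thus the error is bounded however widely the entries vary in size. On the other
hand, there are moduli for which it is exponential in $d$ for most phases, so
order of magnitude accuracy fails in general. Two further results put this in
context. At a row drawn from the distribution $p/d$ the mean logarithmic error
is at most $1+2\log n$ (Theorem~\ref{average}). Among all functions of the
moduli, the best estimate of a given score has worst case logarithmic error of
order exactly $\sqrt d$ (Proposition~\ref{chain} and Theorem~\ref{variance}).

Section~\ref{tests} analyzes the test matrices that give our lower bounds, and
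Section~\ref{bounds} proves the upper bounds. In Section~\ref{algsec} we show
that, despite the lower bounds, the moduli are enough to sample rows with the
same order of sample size as the exact scores, at a cost with no $d^\omega$
term.

\subsection{Assignments and permanents}

Throughout, $n>d\ge1$, logarithms are natural, and $c,C$ denote positive
absolute constants whose values may change. We assume that $A$ has no zero row
and, except in Section~\ref{algsec}, that it has rank $d$. Put
$b_{ij}=|a_{ij}|^2$.

An \emph{assignment} is an injection $\phi:\{1,\dots,d\}\to\{1,\dots,n\}$ from
columns to rows. We write $i\in\phi$ if row $i$ is in its image. Its weight is
$b(\phi)=\prod_j b_{\phi(j)j}$. For a set $S$ of $d$ rows, $A_S$ is the
corresponding square submatrix. Define
\begin{align*}
m&=\max_\phi b(\phi), & Z&=\sum_\phi b(\phi), & D&=\sum_S|\det A_S|^2,\\
m_i&=\max_{\phi\ni i} b(\phi), & Z_i&=\sum_{\phi\ni i} b(\phi), &
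D_i&=\sum_{S\ni i}|\det A_S|^2 .
\end{align*}
All six numbers are positive, since every nonzero row belongs to a basis of the
row space. The Cauchy--Binet formula gives $D=\det(A^*A)$ and
$D-D_i=\det(A^*A-a_i^*a_i)=D(1-p_i)$. Hence
\begin{equation}\label{cb}
p_i=D_i/D.
\end{equation}
The \emph{cancellation numbers} of $A$ are $\kappa=Z/D$ and $\kappa_i=Z_i/D_i$.

\subsection{The max-plus approximation and the random model}

For a matrix $\cA=(\alpha_{ij})$ over $\R\cup\{-\infty\}$, the max-plus
permanent is $\perm(\cA)=\max_\phi\sum_j\alpha_{\phi(j)j}$, and $\perm(\cA,i)$
is the same maximum over $\phi\ni i$. Hook's \emph{max-plus statistical leverage
scores} are $\fp_i(\cA)=2(\perm(\cA,i)-\perm(\cA))$. Applied to
$\cA=(\log|a_{ij}|)$ they give the approximation
\begin{equation}
w_i=\exp\fp_i(\cA)=m_i/m .
\end{equation}
We measure its error by
\[
\Delta=\max_i|\log(p_i/w_i)|.
\]
Heuristic~1.2 of \cite{Hook} compares $p_i/d$ with the normalized score
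$w_i/\sum_kw_k$. Since $d\le\sum_kw_k\le n$, normalizing changes each
logarithmic error by at most $\log(n/d)$.

Let $L\ge1$. We call a complex random variable $\xi$ \emph{$L$-spread} if
$\Prob\{|\xi-\zeta|\le t\}\le Lt$ for all $\zeta\in\C$ and $t>0$. Integrating
this bound gives
\begin{equation}\label{negmom}
\E|\xi-\zeta|^{-\alpha}\le \frac{L^\alpha}{1-\alpha},\qquad 0<\alpha<1 .
\end{equation}
An \emph{$L$-spread matrix} has entries $a_{ij}=r_{ij}\xi_{ij}$, where the
$\xi_{ij}$ are independent and $L$-spread with $\E|\xi_{ij}|^2\le1$. Here
$R=(r_{ij})$ is any fixed nonnegative matrix that has no zero row and has an
assignment of positive weight. The $\xi_{ij}$ need not be centered or
identically distributed. We will see that such a matrix has rank $d$ almost
surely. The scores $w_i$ are always computed from $A$ itself.

\begin{example}
A \emph{uniform phase} is a uniformly distributed point of the unit circle. A
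disc of radius $t<1$ meets the circle in an arc of length at most
$2\arcsin t\le\pi t$, so a uniform phase is $1$-spread. When the $\xi_{ij}$ are
uniform phases we call $A$ a \emph{random phase matrix}. This is the model
examined numerically in \cite[Section~1.2]{Hook}.

Centered real or complex Gaussian matrices with independent entries of
arbitrary variances are also $1$-spread. If the entries of any fixed matrix are
multiplied by independent uniform variables on $[1-\epsilon,1]$, with
$0<\epsilon\le1$, the result is $(2/\epsilon)$-spread.
\end{example}

\section{Test matrices}\label{tests}

Choose $\beta>0$, $\Lambda\ge\max(1,\beta)$ and nonempty sets
$P_k\subset\{1,\dots,\min(k-1,d)\}$ for $k=2,\dots,n$. Consider the random
phase matrix $a_{kj}=r_{kj}\theta_{kj}$ whose nonzero moduli are
\[
r_{11}=1,\qquad
r_{kj}=\Lambda\quad(2\le k\le d,\ j\in P_k\cup\{k\}),\qquad
r_{kj}=\beta\quad(k>d,\ j\in P_k).
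\]
Define $x_1=1$ and
\[
x_k=-\overline{\theta}_{kk}\sum_{j\in P_k}\theta_{kj}x_j\quad(2\le k\le d),
\qquad x_k=\sum_{j\in P_k}\theta_{kj}x_j\quad(k>d).
\]
The vector $(x_1,\dots,x_d)^T$ spans the kernel of rows $2,\dots,d$. The minor
formed by these rows and row $1$ has modulus $\Lambda^{d-1}$. By linearity in
the remaining row, the minor formed with a row $k>d$ has modulus
$\Lambda^{d-1}\beta|x_k|$. All other $d\times d$ minors are $O(\Lambda^{d-2})$.
So by \eqref{cb}, for every choice of phases,
\begin{equation}\label{limit}
p_1\to\frac{1}{1+\beta^2\sum_{k>d}|x_k|^2},\qquad
p_n\to\frac{\beta^2|x_n|^2}{1+\beta^2\sum_{k>d}|x_k|^2}
\qquad\text{as }\Lambda\to\infty .
\end{equation}

\noindent{\bf Staircase example:} Take $P_k=\{1,\dots,\min(k-1,d)\}$. Rows
$2,\dots,d$ together with any other row carry an assignment of positive weight,
so
\[
w_1=\min(1,\beta^{-2}),\qquad w_n=\min(1,\beta^2).
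\]
The $x_k$ grow exponentially, and the max-plus scores do not see this. The same
growth makes random triangular matrices ill conditioned, as shown by Viswanath
and Trefethen \cite{VT}.

\begin{proposition}\label{stair}
Let $\gamma_d=(3/2)^{d-1}/(16d)$ and $0<\delta<1/2$. In the staircase example:

{\bf a)} For suitable $\beta$ and $\Lambda$,
$\ \Prob\{p_n/w_n>\delta^4\gamma_d\}\ge1-2\delta$.

{\bf b)} For $\beta=1$ and all large $\Lambda$,
$\ \Prob\{w_1/p_1>1+(n-d)\delta^4\gamma_d\}\ge1-2\delta$.
\end{proposition}

\begin{proof}
Let $\Sigma_k=\sum_{j\le k}|x_j|^2$. For $2\le k\le d$, conditionally on the
earlier rows, $Y=|x_k|^2/\Sigma_{k-1}$ has $\E Y=1$ and $\E Y^2\le2$. By
Cauchy--Schwarz,
\[
1=(\E Y)^2\le\E\frac{Y}{1+Y}\cdot\E\,Y(1+Y)\le3\,\E\frac{Y}{1+Y}.
\]
Thus $\E(1+Y)^{-1}\le2/3$. Since $\Sigma_k=(1+Y)\Sigma_{k-1}$, we get
$\E\Sigma_d^{-1}\le(2/3)^{d-1}$.

Now let $k>d$. Given the first $d$ rows, choose $j\le d$ with
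$|x_j|^2\ge\Sigma_d/d$ and apply \eqref{negmom} to $\theta_{kj}$. With Jensen's
inequality this gives
\[
\E\big(|x_k|^2\big)^{-1/4}\le2\,\E(d/\Sigma_d)^{1/4}\le\gamma_d^{-1/4}.
\]
By convexity the same bound holds for the average
$X=(n-d)^{-1}\sum_{k>d}|x_k|^2$ in place of $|x_k|^2$. By Markov's inequality,
each of $|x_n|^2$ and $X$ exceeds $\delta^4\gamma_d$ with probability at least
$1-\delta$. By \eqref{limit}, $p_n/w_n\to|x_n|^2$ as $\Lambda\to\infty$ and then
$\beta\to0$. For $\beta=1$ we have $w_1/p_1\to1+(n-d)X$ as $\Lambda\to\infty$.
Both claims follow.
\end{proof}

\noindent{\bf Chain example:} Take $n=d+1$ and $P_n=\{d\}$. For $2\le k\le d$
take $P_k=\{k-1\}$ if $k$ is even and $P_k=\{k-2,k-1\}$ if $k$ is odd. This
example limits the accuracy of every method that sees only the moduli.

\begin{proposition}\label{chain}
In the chain example, $\beta$ and $\Lambda$ can be chosen for each $d$ so that,
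for all real sequences $f_d$ and $\epsilon_d\to0$,
\[
\Prob\{|\log p_n-f_d|\le\epsilon_d\sqrt d\}\to0\qquad\text{as }d\to\infty.
\]
\end{proposition}

\begin{proof}
For even $k\le d$ we have $|x_k|=|x_{k-1}|$. For odd $k$ with $3\le k\le d$ we
therefore have $|x_k|=|x_{k-2}|\,|1+\theta_k|$, where $\theta_k$ is a uniform
phase independent of the earlier rows. Also $|x_n|=|x_d|$. So $\log|x_n|^2$ is a
sum of $\lfloor(d-1)/2\rfloor$ independent copies of $\log|1+\theta|^2$, which
has mean zero and finite positive variance. By \eqref{limit} we can choose
$\beta$ and $\Lambda$ so that $|\log(p_n/\beta^2)-\log|x_n|^2|\le1$ with
probability at least $1-1/d$. Then $d^{-1/2}\log(p_n/\beta^2)$ converges in law
to a nondegenerate normal variable. The distribution functions converge
uniformly, which gives the claim.
\end{proof}

\section{Error bounds for fixed and random matrices}\label{bounds}

We pass from $w_i=m_i/m$ to $p_i=D_i/D$ by way of $Z_i/Z$. Counting terms shows
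only that $Z/m$ and $Z_i/m_i$ lie between $1$ and $n!/(n-d)!$, which would give
a logarithmic error of order $d\log n$. The key point is that these two ratios
are large together. We prove this first for matrices of zeros and ones. Short
augmenting paths are a standard way to compare numbers of matchings, see for
example Jerrum and Vazirani \cite{JV}. Here we use the fact that a shortest
path can be recovered from its unordered set of columns.

Let $G$ be a set of positions $(k,j)$ in an $n\times d$ array and let $F$ be a
set of rows. Call an assignment \emph{admissible} if it uses only positions in
$G$ and every row that it leaves unassigned is in $F$.

\begin{lemma}\label{count}
Fix a row $i$. Let $\cN$ be the set of admissible assignments that assign $i$,
and $\cM$ the set of those that do not. If both are nonempty, then
\[
|\cN|\le(2^d-1)\,|\cM|,\qquad |\cM|\le2^{d-1}(n-d)\,|\cN| .
\]
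\end{lemma}

\begin{proof}
A \emph{path} is a sequence $i=i_0,j_1,i_1,\dots,j_k,i_k$ of distinct rows $i_a$
and distinct columns $j_a$, with $k\ge1$. It \emph{links} $\nu\in\cN$ and
$\mu\in\cM$ if $\nu(j_a)=i_{a-1}$ and $\mu(j_a)=i_a$ for all $a$, and $\nu=\mu$
on the other columns.

Every member of either set is linked to a member of the other. To see this,
take any $\nu\in\cN$ and $\mu\in\cM$. Put $j_a=\nu^{-1}(i_{a-1})$ and
$i_a=\mu(j_a)$ until a row $i_k\notin\nu$ is reached. No row repeats, because
$\mu\nu^{-1}$ is injective and $i\notin\mu$. Both $i$ and $i_k$ lie in $F$. So
exchanging the values of $\nu$ and $\mu$ on $j_1,\dots,j_k$ produces a member of
$\cM$ linked to $\nu$ and a member of $\cN$ linked to $\mu$.

{\bf i)} For each $\nu\in\cN$ choose a shortest path linking it to some
$\mu\in\cM$, and record $(\mu,J)$, where $J=\{j_1,\dots,j_k\}$. Suppose that
$(i_b,j_a)\in G$ for some $b>a$. Switching $\nu$ along the shorter path
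$i_0,\dots,i_{a-1},j_a,i_b,\dots,i_k$ gives an assignment inside $G$ with the
same rows as $\mu$. This is a member of $\cM$, contrary to the choice of path.

Now draw an arc $j\to j'$ between distinct members of $J$ whenever
$(\mu(j),j')\in G$. We have shown that all arcs go forward in the order
$j_1,\dots,j_k$. Every arc $j_a\to j_{a+1}$ is present, because
$\mu(j_a)=\nu(j_{a+1})$. So this is the only order of $J$ in which all arcs go
forward. Hence $(\mu,J)$ determines the path, and with it $\nu$. There are
$2^d-1$ nonempty sets $J$.

{\bf ii)} For each $\mu\in\cM$ choose a shortest path linking it to some
$\nu\in\cN$, and record $(\nu,J,i_k)$. If $(i_{a-1},j_b)\in G$ for some $b>a$,
then switching $\mu$ along the shorter path $i_0,\dots,i_{a-1},j_b,i_b,\dots,i_k$
gives an assignment inside $G$ with the same rows as $\nu$, again a
contradiction. Draw an arc $j\to j'$ between distinct members of $J$ whenever
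$(\nu(j),j')\in G$. All arcs go backward, and every arc $j_{a+1}\to j_a$ is
present. As before, the record determines the path and $\mu$. Given $\nu$, there
are $2^{d-1}$ sets $J$ containing $\nu^{-1}(i)$, and $n-d$ choices of $i_k$.
\end{proof}

To pass to arbitrary weights we turn the dual variables of the assignment
problem into probabilities.

\begin{theorem}\label{permthm}
For every row $i$,
\[
\frac{w_i}{1+2^{d-1}(n-d)}\ \le\ \frac{Z_i}{Z}\ \le\ (2^d-1)\,w_i .
\]
Both constants are best possible for every $n>d$.
\end{theorem}

\begin{proof}
Let $m'$ and $Z'=Z-Z_i$ be the maximum and the sum of the weights of the
assignments that omit row $i$. If $m'=0$ then $Z_i/Z=w_i=1$. Otherwise we claim
that
\begin{equation}\label{odds}
\frac{Z_i}{m_i}\le(2^d-1)\frac{Z'}{m'},\qquad
\frac{Z'}{m'}\le2^{d-1}(n-d)\frac{Z_i}{m_i}.
\end{equation}
Neither ratio changes when row $i$ is rescaled, so in proving \eqref{odds} we
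may assume that $m_i=m'=m$. Linear programming duality for the assignment
problem with weights $\log b_{kj}$ provides numbers $u_k\ge1$ and $v_j>0$ with
\[
b_{kj}\le u_kv_j,\qquad \prod_{k=1}^nu_k\prod_{j=1}^dv_j=m .
\]
Independently, put each position $(k,j)$ in $G$ with probability
$b_{kj}/(u_kv_j)$ and each row $k$ in $F$ with probability $1/u_k$. Then
\[
\Prob\{\phi\text{ is admissible}\}
=\prod_{j=1}^d\frac{b_{\phi(j)j}}{u_{\phi(j)}v_j}\prod_{k\notin\phi}\frac1{u_k}
=\frac{b(\phi)}{m}.
\]
Hence $\E|\cN|=Z_i/m$ and $\E|\cM|=Z'/m$. Every optimal assignment is admissible
with probability one. As $m_i=m'=m$, both $\cN$ and $\cM$ are nonempty with
probability one. Taking expectations in Lemma~\ref{count} proves \eqref{odds}.

Return to the original scaling and let $\eta=m_i/m'$, so that
$w_i=\min(1,\eta)$. By \eqref{odds},
\[
\frac{Z_i}{Z}\le\min\Big(1,\frac{Z_i}{Z'}\Big)\le(2^d-1)w_i,\qquad
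\frac{Z}{Z_i}\le1+\frac{2^{d-1}(n-d)}{\eta}\le\frac{1+2^{d-1}(n-d)}{w_i}.
\]

For sharpness we use the staircase example. Take rows $1,\dots,d$ and replace
row $k$ by one of the last $n-d$ rows. This set carries $2^{d-k}$ assignments of
positive weight, since rows $1,\dots,k-1$ are forced and each of rows
$k+1,\dots,d$ in turn has two columns available. With $\Lambda=1$ and
$\beta\to0$ we get $Z_n/(Zw_n)\to\sum_{k=1}^d2^{d-k}=2^d-1$. With $\beta=1$ and
$\Lambda\to\infty$ we get $w_1=1$ and $Z/Z_1\to1+2^{d-1}(n-d)$.
\end{proof}

It remains to bound the cancellation numbers. The lower bound holds for every
matrix. It combines matrix scaling with the van der Waerden bound, in the manner
of Linial, Samorodnitsky and Wigderson \cite{LSW}. We write $\per$ for the
ordinary permanent.

\begin{lemma}\label{detper}
Every $H\in\C^{d\times d}$ satisfies
$|\det H|^2\le\frac{d^d}{d!}\per(|h_{kj}|^2)$. Consequently $\kappa\ge e^{-d}$
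and $\kappa_i\ge e^{-d}$.
\end{lemma}

\begin{proof}
By continuity we may assume that $H$ has no zero entry. Scaling a row or column
multiplies both sides by the same factor. A positive matrix can be scaled to be
doubly stochastic \cite{Sinkhorn}, so we may assume that $(|h_{kj}|^2)$ is
doubly stochastic. Its permanent is then at least $d!/d^d$
\cite{Egorychev,Falikman}, while $|\det H|\le1$ by Hadamard's inequality. For
the last claim, sum over the submatrices $A_S$ and use $d^d/d!\le e^d$.
\end{proof}

The upper bound needs a small ball estimate. For real variables the next lemma
is Rogozin's bound on the density of a sum. We need it in the plane, and adapt
the Fourier argument of Hal\'asz and of Ball and Nazarov, as presented in
\cite{RV}.

\begin{lemma}\label{smallball}
If $\xi_1,\dots,\xi_n$ are independent and $L$-spread, and $c_k\in\C$ satisfy
$\sum_k|c_k|^2=1$, then $\sum_kc_k\xi_k$ is $C_0L$-spread, where $C_0$ is an
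absolute constant.
\end{lemma}

\begin{proof}
If $W\in[0,\infty]$ satisfies $\Prob\{W\le x\}\le Mx$ for all $x>0$, then
integration by parts gives
\begin{equation}\label{laplace}
\E e^{-aW^2/2}\le M\sqrt{\pi/(2a)}\le2M/\sqrt a,\qquad a>0 .
\end{equation}
Let $g\in\C$ have independent standard normal real and imaginary parts, and
write $\chi_X(u)=\E\exp(\mathrm{i}\operatorname{Re}(\bar uX))$. Then
$\E_g\chi_X(Tg)=\E e^{-T^2|X|^2/2}$ for $T>0$.

Let $\xi$ be $L$-spread, let $\chi=\chi_\xi$, and let $\xi'$ be an independent
copy of $\xi$. The difference $\xi-\xi'$ is $L$-spread and has characteristic
function $|\chi|^2$. So \eqref{laplace} gives $\E|\chi(Tg)|^2\le2L/T$ for all
$T>0$. The function $f=1-|\chi|^2$ satisfies $f(\ell u)\le\ell^2f(u)$ for
positive integers $\ell$, because $1-\cos\ell x\le\ell^2(1-\cos x)$. For
$0<x\le1/2$, take $\ell=\lfloor1/(2x)\rfloor\ge1/(4x)$. Then
\[
\Prob\{f(Tg)\le x^2\}\le\Prob\{|\chi(\ell Tg)|^2\ge3/4\}
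\le\frac{8L}{3\ell T}\le\frac{11Lx}{T}.
\]
Let $q\ge2$. Where $f\le1/4$ we use $|\chi|^q\le e^{-qf/2}$, and elsewhere
$|\chi|^q\le(3/4)^{q/2-1}|\chi|^2$. Apply \eqref{laplace} to the variable equal
to $\sqrt{f(Tg)}$ in the first case and to $\infty$ in the second. This gives
\begin{equation}\label{qnorm}
\E|\chi(Tg)|^q\le\frac{22L}{T\sqrt q}+\Big(\frac34\Big)^{q/2-1}\frac{2L}{T}
\le\frac{CL}{T\sqrt q}.
\end{equation}

Now put $X=\sum_kc_k\xi_k$, omitting zero coefficients. If some $|c_k|^2\ge1/2$,
then conditioning on the other terms shows that $X$ is $\sqrt2L$-spread.
Otherwise the exponents $q_k=|c_k|^{-2}$ exceed $2$ and $\sum_k1/q_k=1$. By
H\"older's inequality, rotation invariance of $g$, and \eqref{qnorm} with
$T=|c_k|/t$,
\[
\Prob\{|X-\zeta|\le t\}\le\sqrt e\;\E e^{-|X-\zeta|^2/(2t^2)}
\le\sqrt e\;\E\prod_k|\chi_{\xi_k}(\bar c_kg/t)|\le\sqrt e\,CLt .\qedhere
\]
\end{proof}

For a square matrix with centered entries of unit variance, $D$ is the
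Godsil--Gutman estimator of a permanent. Barvinok \cite{Barvinok} showed that
with Gaussian entries it loses at most a constant factor per row. The next lemma
follows his inductive scheme.

\begin{lemma}\label{multilinear}
Let $\xi_{kj}$ be independent and $L$-spread, and let
$\Psi=\sum v_{k_1\dots k_d}\,\xi_{k_11}\cdots\xi_{k_dd}$, with coefficients
$v_{k_1\dots k_d}\in\C^N$ that are not all zero. For $0<s<1/2$,
\[
\E\|\Psi\|_2^{-2s}\le M_s^d\Big(\sum\|v_{k_1\dots k_d}\|_2^2\Big)^{-s},
\qquad M_s=\frac{(C_0L)^{2s}}{1-2s}.
\]
\end{lemma}

\begin{proof}
First let $d=1$, and normalize so that $\sum_k\|v_k\|_2^2=1$. Let $g$ be a
standard complex Gaussian vector in $\C^N$. Then
$\E|g^*v|^{-2s}=\Gamma(1-s)\|v\|_2^{-2s}$ for every $v$. By
Lemma~\ref{smallball}, \eqref{negmom} and convexity of $x\mapsto x^{-s}$,
\begin{align*}
\Gamma(1-s)\,\E\|\Psi\|_2^{-2s}
&=\E_g\E_\xi\Big|\sum_k\xi_{k1}\,g^*v_k\Big|^{-2s}
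\le M_s\,\E_g\Big(\sum_k|g^*v_k|^2\Big)^{-s}\\
&\le M_s\sum_{k:\,v_k\ne0}\|v_k\|_2^2\;
\E_g\Big(\frac{|g^*v_k|}{\|v_k\|_2}\Big)^{-2s}=M_s\,\Gamma(1-s).
\end{align*}
For $d>1$ write $\Psi=\sum_k\xi_{kd}\Psi_k$ and condition on the first $d-1$
columns. The case $d=1$ gives
$\E\|\Psi\|_2^{-2s}\le M_s\,\E\|(\Psi_1,\dots,\Psi_n)\|_2^{-2s}$. The stacked
vector is a form of the same kind in $d-1$ columns, with the same sum of squared
coefficient norms. Induction completes the proof.
\end{proof}

We can now prove the main result. For a random variable $X\ge0$ and $s>0$ write
$\|X\|_{(s)}=(\E X^s)^{1/s}$.

\begin{theorem}\label{main}
{\bf a)} For every $A\in\C^{n\times d}$ of rank $d$ without zero rows, and every
$i$,
\[
\frac{1}{1+2^{d-1}(n-d)}\,\frac{\kappa}{\kappa_i}\ \le\ \frac{p_i}{w_i}\ \le\
(2^d-1)\,\frac{\kappa}{\kappa_i}.
\]
Both constants are best possible.

{\bf b)} Let $A$ be an $L$-spread matrix. Let $0<s<1/3$, or $0<s<1/2$ if all
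$|\xi_{ij}|\le1$. Then, with $C_s$ depending only on $s$,
\[
\Big\|\max_i\frac{p_i}{w_i}\Big\|_{(s)}\le(C_sL)^{2d},\qquad
\max_i\Big\|\frac{w_i}{p_i}\Big\|_{(s)}\le(n-d)(C_sL)^{2d}.
\]
In particular, for all $t\ge0$,
\begin{equation}\label{tail}
\Prob\{\Delta>2d\log(CL)+5\log n+4t\}\le e^{-t}.
\end{equation}

{\bf c)} For every $n>d$ there is an $n\times d$ random phase matrix with
$\Prob\{\Delta\ge c(d+\log n)\}\ge1/2$.
\end{theorem}

\begin{proof}
{\bf a)} By \eqref{cb}, $p_i=(Z_i/Z)\,\kappa/\kappa_i$. Apply
Theorem~\ref{permthm}.

{\bf b)} Let $Z(R)$ be the quantity $Z$ computed from $R$. The vector of minors
$(\det A_S)_S$ is a form as in Lemma~\ref{multilinear}. The coefficient indexed
by an assignment $\phi$ has norm $\prod_jr_{\phi(j)j}$, and the other
coefficients vanish. Therefore
\[
\|1/D\|_{(s')}\le(C_{s'}L)^{2d}/Z(R),\qquad 0<s'<1/2 .
\]
In particular $A$ has rank $d$ almost surely. It has no zero row almost surely,
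since the $\xi_{ij}$ have no atoms.

If all $|\xi_{ij}|\le1$, then $Z\le Z(R)$, and we take $s'=s$. In general
$\E Z\le Z(R)$ by independence. For $s<1/3$ we then take $s'=s/(1-s)<1/2$, and
H\"older's inequality gives $\|Z/D\|_{(s)}\le\|Z\|_{(1)}\|1/D\|_{(s')}$. In both
cases $\|\kappa\|_{(s)}\le(C_sL)^{2d}$. The same argument applied to the minors
with $S\ni i$ gives the same bound for $\kappa_i$. By part~{\bf a} and
Lemma~\ref{detper},
\[
\max_i\frac{p_i}{w_i}\le(2e)^d\kappa,\qquad
\frac{w_i}{p_i}\le(n-d)(2e)^d\kappa_i .
\]
This proves the moment bounds, after enlarging $C_s$. With $s=1/4$ they give
\[
\E e^{\Delta/4}\le\E\max_i(p_i/w_i)^{1/4}+\sum_i\E(w_i/p_i)^{1/4}
\le n^{5/4}(CL)^{d/2},
\]
and \eqref{tail} follows from Markov's inequality.

{\bf c)} Proposition~\ref{stair}b with $\delta=1/4$ gives
$\Delta\ge\log(1+(n-d)\gamma_d/256)$ with probability at least $1/2$. Since
$n-d\ge n/(d+1)$ and $\log(3/2)>1/3$, this lower bound is at least
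$\log n+d/3-C$. That suffices for all but finitely many pairs $(n,d)$, and for
those the lower bound is positive.
\end{proof}

Parts {\bf b} and {\bf c} give \eqref{headline}. We next recover Hook's theorem
and find its rate of convergence. The valuation $V(\tilde f)$ of a Puiseux
series is minus its lowest exponent, with $V(0)=-\infty$.

\begin{corollary}\label{puiseux}
Let $\tilde A$ be an $n\times d$ matrix of Puiseux series that converge for
small $z>0$, of rank $d$ and without zero rows. Put $\cA=V(\tilde A)$ and
\[
\varepsilon_i(z)=\Big|\frac{\log p_i(\tilde A(z))}{\log(1/z)}-\fp_i(\cA)\Big| .
\]

{\bf a)} If some $d\times d$ minor has valuation $\perm(\cA)$, and some
$d\times d$ minor containing row $i$ has valuation $\perm(\cA,i)$, then
$\varepsilon_i(z)=O(1/\log(1/z))$ as $z\to0$.

{\bf b)} If $\tilde a_{ij}=\theta_{ij}z^{-\alpha_{ij}}$ with independent uniform
phases $\theta_{ij}$, then for all $n>d$ and all $0<z<1$,
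\[
c\,\frac{d+\log n}{\log(1/z)}\ \le\ \sup_{\cA}\ \E\max_i\varepsilon_i(z)\ \le\
C\,\frac{d+\log n}{\log(1/z)} .
\]
The supremum is over all $\cA$ with entries in $\mathbb{Q}\cup\{-\infty\}$,
finite permanent, and a finite entry in each row.
\end{corollary}

\begin{proof}
{\bf a)} As $z\to0$, both $m$ and $Z$ have exact order $z^{-2\perm(\cA)}$, and
both $m_i$ and $Z_i$ have exact order $z^{-2\perm(\cA,i)}$. The two minors keep
$\kappa$ and $\kappa_i$ bounded above, and Lemma~\ref{detper} keeps them bounded
below. By Theorem~\ref{main}a, $p_i$ has the same order as $w_i$, which is
$z^{-\fp_i(\cA)}$.

{\bf b)} Here $w_i=z^{-\fp_i(\cA)}$ exactly, so
$\max_i\varepsilon_i(z)=\Delta/\log(1/z)$. The upper bound follows from
\eqref{tail}. For the lower bound take $\beta=1$ and $\Lambda=z^{-N}$, with $N$
a large integer, in the proof of Theorem~\ref{main}c.
\end{proof}

Under the genericity hypothesis of \cite[Theorem~3.7]{Hook}, the valuation of
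every $d\times d$ minor is the max-plus permanent of the corresponding submatrix
of $\cA$ \cite[Lemmas~3.2 and~3.3]{Hook}. So part~{\bf a} contains that theorem.
Part~{\bf b} lets the dimensions grow as $z\to0$. It shows that the expected
error tends to zero uniformly in $\cA$ if and only if $d+\log n=o(\log(1/z))$.

\begin{example}\label{endpoint}
Consider the staircase with $n=3$ and $d=2$, so that $|x_3|=|1+\theta|$ for a
uniform phase $\theta$. Let $\Lambda\to\infty$. Then $w_3/p_3\to|x_3|^{-2}$ as
$\beta\to0$, and $p_1/w_1\to|x_3|^{-2}$ as $\beta\to\infty$. Since
$\E|1+\theta|^{-1}=\infty$, Fatou's lemma shows that neither moment bound in
Theorem~\ref{main}b extends to $s=1/2$. If the phases are replaced by random
signs, then $x_3=0$ with probability $1/2$, and no tail bound that is uniform in
the moduli can hold. So the assumption that the entries are spread cannot be
dropped.
\end{example}

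Although individual scores can be exponentially wrong, the rows where this
happens carry only a small share of the total leverage, unless $n$ is itself
exponentially large.

\begin{theorem}\label{average}
For every random phase matrix,
\[
\E\sum_{i=1}^n\frac{p_i}{d}\Big|\log\frac{p_i}{w_i}\Big|
\le1+\log d+2\log\frac nd .
\]
\end{theorem}

\begin{proof}
We first show that $b(\phi)\le m\prod_{i\in\phi}w_i$ for every assignment
$\phi$. Let $\phi_0$ be optimal. Viewed as matchings, $\phi$ and $\phi_0$ differ
on disjoint alternating cycles and paths, and each path contains exactly one row
$i\notin\phi_0$. Switching $\phi_0$ along a single component gives an
assignment. It therefore multiplies the weight by at most $1$ for a cycle, and
by at most $w_i$ for a path. Multiplying these factors proves the claim, since
$w_i=1$ for $i\in\phi_0$.

Lemma~\ref{detper} now gives $|\det A_S|^2\le d^dm\prod_{i\in S}w_i$. Draw $S$
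with probability $|\det A_S|^2/D$. By \eqref{cb}, it contains $i$ with
probability $p_i$. Jensen's inequality and the bound
$\sum_S\prod_{i\in S}p_i\le d^d/d!\le e^d$ give
\begin{equation}\label{kl}
\sum_ip_i\log\frac{p_i}{w_i}
\le\log\sum_S\frac{|\det A_S|^2}{D}\prod_{i\in S}\frac{p_i}{w_i}
\le d(1+\log d)+\log\frac mD .
\end{equation}
For a uniform phase $\theta$, Jensen's formula gives
$\E\log|u+\theta v|\ge\log|v|$. Apply this to the minor on the rows of $\phi_0$,
once for each of the $d$ phases used by $\phi_0$. We obtain
$\E\log D\ge\log m$. Finally, $|\log(p_i/w_i)|\le\log(p_i/w_i)+2\log(1/p_i)$
because $p_i,w_i\le1$, and $\sum_i(p_i/d)\log(1/p_i)\le\log(n/d)$ by concavity.
Combining these with \eqref{kl} gives the result.
\end{proof}

The next result matches Proposition~\ref{chain}. Related concentration bounds
for square determinants, under restrictions on the entry sizes, appear in
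\cite{CV,RZ}.

\begin{theorem}\label{variance}
For every random phase matrix and every $i$, the number $f_i=\E\log p_i$, which
depends only on the moduli, satisfies $\E(\log p_i-f_i)^2\le Cd$.
\end{theorem}

\begin{proof}
Condition on all columns except column $j$. Then
$D=\|\sum_k\theta_{kj}v_k\|_2^2$ for fixed vectors $v_k$, which almost surely
are not all zero. The variable $X=D/\sum_k\|v_k\|_2^2$ has $\E X=1$, and
$\E X^{-1/4}\le C$ by Lemma~\ref{multilinear} with $d=1$. Since
$\log^2x\le C(x+x^{-1/4})$, the conditional variance of $\log D$ is at most $C$.
By the Efron--Stein inequality \cite[Theorem~3.1]{BLM}, the variance of a
function of independent columns is at most the sum of these expected conditional
variances. So $\Var(\log D)\le Cd$. The same argument applies to $D_i$, and
$\log p_i=\log D_i-\log D$.
\end{proof}

\section{Sampling algorithm}\label{algsec}

Take the staircase with $n=d+1$, $d$ large, $\beta^{-2}=\delta^4\gamma_d$ and
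$\Lambda$ large. By \eqref{limit} and the proof of Proposition~\ref{stair}, the
last row has $p_n>1/2$ with probability at least $1-2\delta$, although $w_n$ is
exponentially small. So sampling by max-plus scores can miss important rows.
However, sampling needs only upper bounds on the scores that have a small sum,
and these can be found from the moduli.

Algorithm~\ref{alg} modifies the assignment problem in two ways. Each column
asks for $K$ rows instead of one, and a row may be shared among columns. Columns
raise their bids as in the auction algorithm \cite{Bertsekas}, by updates like
those of matrix scaling \cite{Sinkhorn}. The row weights $u_i$ are a diagonal
analogue of the coherence reducing weights of Cohen et al.\
\cite[Lemma~1]{CLMMPS}.

We assume that the columns of $A$ have unit norm. This can be arranged from the
moduli and does not change the column space. For vectors $u\in\R^n$ and
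$y\in\R^d$ write
\[
\rho_i=\sum_jb_{ij}y_j,\qquad h_j=\sum_iu_ib_{ij}.
\]

\begin{algorithm}[ht]
\caption{\label{alg}Given $b_{ij}=|a_{ij}|^2$, $K\ge1$ and $0<\lambda\le1$,
compute sampling scores $\rho$.}
\begin{algorithmic}[1]
\State set $u_i=1$ for all $i$ and $y_j=1$ for all $j$
\While{some row has $u_i\rho_i>1$ or some column has $y_j(h_j+\lambda)<K$}
\State halve $u_i$ for one such row, or double $y_j$ for one such column
\State update $\rho$ and $h$
\EndWhile
\State \Return $\rho$
\end{algorithmic}
\end{algorithm}

We use the matrix Chernoff bound \cite[Theorem~1.1]{Tropp}. Let $X$ be a sum of
independent positive semidefinite $d\times d$ matrices of norm at most $B$, and
let $\mu_-$ and $\mu_+$ be the least and greatest eigenvalues of $\E X$. For
$0<\epsilon<1$,
\begin{equation}\label{chernoff}
\begin{aligned}
\Prob\{\lambda_{\min}(X)\le(1-\epsilon)\mu_-\}&\le de^{-\epsilon^2\mu_-/(2B)},\\
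\Prob\{\lambda_{\max}(X)\ge(1+\epsilon)\mu_+\}&\le de^{-\epsilon^2\mu_+/(3B)}.
\end{aligned}
\end{equation}
Deterministic summands may have any norm, since they can be cut into small equal
pieces.

\begin{theorem}\label{sampling}
Let $A$ have fixed moduli, unit columns and independent rows, with
$\E\,\bar a_{ij}a_{ik}=0$ for $j\ne k$. Let $0<\epsilon,\delta<1$,
$0<\lambda\le1$ and $K=8\log(3d/\delta)$. Then Algorithm~\ref{alg} stops after
$O(\tau\log(Kd/\lambda))$ arithmetic operations.

Form $\hat A$ by keeping each row $i$ independently with probability
$q_i=\min(1,\rho_i/\epsilon^2)$ and dividing it by $\sqrt{q_i}$. The expected
number of rows kept is at most $32\,d\,\epsilon^{-2}\log(3d/\delta)$. With
probability at least $1-\delta$ over $A$ and the sample,
\begin{equation}\label{embed}
\big|\,\|\hat Ax\|_2^2-\|Ax\|_2^2\,\big|
\le\epsilon\big(\|Ax\|_2^2+\lambda\|x\|_2^2\big)\qquad\text{for all }x\in\C^d.
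\end{equation}
\end{theorem}

\begin{proof}
A bid $y_j$ is doubled only when $y_j<K/\lambda$. So $y_j\le2K/\lambda$ and
$\rho_i\le2Kd/\lambda$ throughout. A weight $u_i$ is halved only when
$u_i>1/\rho_i$, so $u_i\ge\lambda/(4Kd)$ throughout. Each row and column is
therefore changed at most $\log_2(4Kd/\lambda)$ times. If we keep a list of the
violated conditions, a change costs a constant times the number of nonzero
entries in that row or column. This proves the operation count.

The bound $y_jh_j\le2K$ holds at the start and after each doubling of $y_j$, and
$h_j$ never increases. So it holds at the end. Once $u_i$ has been halved we
always have $u_i\rho_i>1/2$, because this holds after each halving and $\rho_i$
never decreases. Hence at the end $\min(1,\rho_i)\le2u_i\rho_i$ for every $i$,
and
\[
\epsilon^2\sum_iq_i\le\sum_i\min(1,\rho_i)\le2\sum_iu_i\rho_i
=2\sum_jy_jh_j\le4Kd .
\]

The final vectors $u$ and $y$ depend only on the moduli, so they are not random.
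Let $Y=\diag(y)$ and consider
\[
X=\lambda Y+\sum_iu_i\,Y^{1/2}a_i^*a_iY^{1/2}.
\]
The $i$th random summand has norm $u_i\rho_i\le1$, and
$\E X=\diag\big(y_j(h_j+\lambda)\big)\succeq KI$. By \eqref{chernoff},
$X\succeq(K/2)I$ with probability at least $1-de^{-K/8}$. Since $u_i\le1$, on
this event $H=A^*A+\lambda I$ satisfies $H\succeq(K/2)Y^{-1}$, and so
\begin{equation}\label{over}
a_iH^{-1}a_i^*\le2\rho_i/K\qquad\text{for all }i .
\end{equation}
Fix $A$ satisfying \eqref{over}. The matrix
$H^{-1/2}(\hat A^*\hat A+\lambda I)H^{-1/2}$ has mean $I$. Its random summands
come from rows with $q_i<1$, and by \eqref{over} they have norm at most
$2\epsilon^2/K$. By \eqref{chernoff}, its eigenvalues lie in
$[1-\epsilon,1+\epsilon]$ except with probability $de^{-K/4}+de^{-K/6}$. This is
\eqref{embed}, and the total failure probability is at most
$3de^{-K/8}=\delta$.
\end{proof}

The theorem covers random signs as well as random phases. If the least nonzero
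singular value of $A$ is at least $\sqrt\lambda$, then \eqref{embed} gives
relative error $2\epsilon$ on $(\ker A)^\perp$, and hence everywhere, because
$\ker A\subset\ker\hat A$. The probability of this condition tends to one as
$\lambda\to0$, and the bound on the sample size does not involve $\lambda$. Only
the cost does. When the condition number is polynomial in $n$ and $\delta$ is
fixed, the cost is $O(\tau\log n)$, compared with $O(\tau+d^3)$ on average for
the max-plus scores \cite[Section~4]{Hook}.

\section*{Conclusion}

Hook's limit theorem is a consequence of an inequality for fixed matrices. For
random phases this inequality bounds the logarithmic error of the max-plus
scores by a multiple of $d+\log n$, whatever the sizes of the entries, and
staircase matrices attain that order. No method that sees only the moduli can
reduce the error at every row below order $\sqrt d$. The moduli nevertheless
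suffice to sample rows at the usual rate.

The constants in Theorem~\ref{main}a are exact, but we have not found the best
coefficient of $d$ in \eqref{headline}. We also do not know whether the
dependence on $\lambda$ can be removed from the cost in
Theorem~\ref{sampling}.

\end{document}
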